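# BLIMP: BAND-LIMITED MINIMAX PLANNING FOR ANY NUMBER OF ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust federated reinforcement learning asks for one policy with high return in the worst of $K$ environments. Policy-gradient methods guarantee only stationarity for a relaxation of this objective, and general globally optimal planners need time exponential in $K$ or in the horizon. Environments, however, often differ through only a few parameters. We show that the problem is then tractable for every $K$. Suppose that the transition kernels depend affinely on a fixed number $d$ of parameters and have bounded ratios. Then *band-limited minimax planning* (BLIMP) finds a policy within $\varepsilon$ of the best history-dependent policy in time $\exp(O(\log^{d+1}(1/\varepsilon)))\cdot\mathrm{poly}(n)$, where $n$ is the input size. The same bound holds for Bayes-optimal planning under any prior. Under the Exponential Time Hypothesis, the exponent $d+1$ is optimal for every $d$. Without the ratio bound, we obtain quasi-polynomial time. The proof splits the log-likelihood into a quadratic and a correction of bounded total variation, and optimizes over the correction with a linear program on trigonometric polynomials.

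## 1 INTRODUCTION

A policy trained by federated reinforcement learning (FRL) is shared by agents whose environments have different dynamics (Jin et al., 2022; Wang et al., 2023). Since each agent lives in only one of them, Anonymous (2026) argue that the policy should be judged by its *worst-case return*. Their method, AMPO, converges to a stationary point of a reweighted objective. It has no guarantee on the worst-case return itself, and its speedup from federation shrinks as the weights concentrate. This leaves open whether a large federation can efficiently find a policy that is nearly optimal in the worst case.

For unrelated environments, the problem is intractable (Steimle et al., 2021; Kitamura et al., 2026). But the environments on which AMPO is evaluated are closely related. They are generated by varying a *single physical parameter*, and adding agents only samples that parameter more finely. This suggests measuring heterogeneity by the number $d$ of parameters.

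Even $d=1$ is not straightforward. A good shared policy must learn about its environment while it acts, and it must balance this learning optimally within a single episode. An episode of length $T$ can separate parameters at distance $T^{-1/2}$, so discretizing the parameter still leaves a belief space of dimension polynomial in $T$. The likelihood generally has no sufficient statistic of bounded dimension. Approximating its logarithm by a polynomial gives $\exp(O(\log^{d+1}(T/\varepsilon)))$ belief states, which is superpolynomial even for constant $\varepsilon$.

We remove the horizon from this exponent in two steps. First, on the environments that remain plausible, the log-likelihood is close to a quadratic plus a polynomial correction whose total variation is only polylogarithmic in the input size. Second, we plan over this correction without resolving its many tiny increments. A single random shift at the start of the episode turns all occupancy densities into trigonometric polynomials of low degree, and the flow equations hold exactly within that space.

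We obtain the following results:

- We give an approximation scheme for the *global* worst-case optimum whose running time is polynomial in $K$ and $T$, with a degree independent of $\varepsilon$ (Theorem 1). It also covers Bayes-optimal planning and continuous parameter sets.
- We show that the problem remains solvable in quasi-polynomial time without the bounded-ratio assumption (Theorem 2).
- We prove that the accuracy dependence in Theorem 1 is optimal under the Exponential Time Hypothesis, up to $\log\log(1/\varepsilon)$ factors in the exponent (Theorem 3).
- We derive a one-round federated algorithm whose speedup does not depend on which environments are worst (Corollary 1).

## 2 RELATED WORK

Planning against finitely many kernels has been studied under the names multi-environment and multi-model MDPs. Raskin & Sankur (2014) show NP-hardness for two environments when the accuracy is written in binary. Our lower bound builds on their use of products of survival probabilities. With many environments, the weighted problem is PSPACE-hard (Steimle et al., 2021), and finding a near-optimal stationary robust policy is NP-hard (Kitamura et al., 2026). For parity objectives, Chatterjee et al. (2025) approximate the value in doubly exponential space. Bordais & Raskin (2026) improve this to exponential space, or polynomial space for unary probabilities, and identify the worst-case value with the Bayesian value of the worst prior. For finite horizons, belief grids (Lovejoy, 1991) take time exponential in $K$.

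Kernels that are affine in a parameter are known as linear mixture models (Ayoub et al., 2020). Regret bounds for these models concern many episodes and do not identify the best behavior within one. That is the subject of Bayes-adaptive planning (Duff, 2002), where guarantees are typically asymptotic (Guez et al., 2012), allow polynomially many bad steps (Kolter & Ng, 2009), or scale with a covering number of the beliefs (Hsu et al., 2007). Analyses of domain randomization and meta-RL assume such a planner as an oracle (Chen et al., 2022; Rimon et al., 2022). To our knowledge, no polynomial-time approximation scheme was known for either objective in our setting, even for $d=1$.

Several of our ingredients have precedents. Huggins et al. (2017) use polynomial approximations of log-likelihoods as sufficient statistics. Combining confidence sets with a log-determinant potential is standard in online learning (Hazan et al., 2007; Russo & Van Roy, 2013). Our linear program draws on moment relaxations of occupation measures (Lasserre et al., 2008), smoothing by translation in stochastic control (Krylov, 2000), and Fourier expansions of utility functions (Li & Deshpande, 2011). The main new step is the splitting of the log-likelihood in Proposition 1.

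## 3 BLIMP: BAND-LIMITED MINIMAX PLANNING

### 3.1 PROBLEM SETUP

There are $K$ environments with kernels $P_1,\dots,P_K$. They have the same finite state and action sets $\mathcal S,\mathcal A$, initial distribution $\rho_0$, rewards $r(s,a)\in[0,1]$, horizon $T$, and discount $\gamma\in(0,1]$. All data are rational, and $n$ denotes the input length with $T$ written in unary. We write $P_k(z)=P_k(s'\mid s,a)$ for a transition $z=(s,a,s')$.

A *shared policy* may randomize and may use the history of the current episode, but it is not told $k$. With $\mathbb E_k$ denoting expectation in environment $k$, the objective is

$$\mathrm{OPT}:=\max_\pi\min_{k\in[K]}J_k(\pi),\qquad J_k(\pi):=\mathbb E_k^\pi[G],\qquad G:=\frac{\sum_{t<T}\gamma^t r(s_t,a_t)}{\sum_{t<T}\gamma^t}. \tag{1}$$

This benchmark is at least as demanding as the best memoryless policy.

**Assumption 1 (Few Parameters).** *The kernels $P_1,\dots,P_K$ lie in an affine space of dimension $d$.*

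**Assumption 2 (Bounded Ratios).** *$P_k(z)\le C\,P_j(z)$ for all $j,k,z$.*

Assumption 1 also covers kernels that are polynomials of bounded degree in boundedly many physical quantities, since each monomial can be treated as a parameter. Assumption 2 is a form of the heterogeneity condition of Wang et al. (2023), with an arbitrary constant. It allows individual probabilities to be arbitrarily small and trajectory likelihood ratios to be exponentially large in $T$.

We fix integers $d,C\ge1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on them, except in the exponent $O(d^2)$, where the constant is absolute. Without loss of generality, the affine dimension is exactly $d$ and $1/\varepsilon\ge3$ is an integer.

### 3.2 LIKELIHOOD REFORMULATION

Let $z_t=(s_t,a_t,s_{t+1})$ and $L_k:=\sum_{t<T}\log\big(P_k(z_t)/P_1(z_t)\big)$. For any shared policy and any bounded function $X$ of its run,

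$$\mathbb E_k[X]=\mathbb E_1\big[e^{L_k}X\big]. \tag{2}$$

The identity also holds conditionally on the policy's private randomness. It therefore suffices to plan in environment 1 while keeping track of $L_1,\dots,L_K$.

Choose $k_1,\dots,k_d$ to maximize the volume spanned by the vectors $P_{k_i}-P_1$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008): by Cramer's rule, $P_k-P_1=\sum_i\theta_{k,i}(P_{k_i}-P_1)$ with $\theta_k\in[-1,1]^d$. For $P_1(z)>0$, put $x_{z,i}:=P_{k_i}(z)/P_1(z)-1$. Then

$$P_k(z)/P_1(z)=1+\langle x_z,\theta_k\rangle,\qquad \|x_z\|_\infty\le C. \tag{3}$$

Fix a sufficiently large integer $\Gamma=\Theta(T/\varepsilon)$, and round all entries of $x_z$ and $\theta_k$ toward zero to multiples of $1/\Gamma$. From now on these symbols denote the rounded vectors. Equation 3 then holds up to $O(1/\Gamma)$. Writing $x_t:=x_{z_t}$, we have

$$1+\langle x_t,\theta_k\rangle\in\Big[\frac1{2C},2C\Big],\qquad \Big|L_k-\sum_{t<T}\log\big(1+\langle x_t,\theta_k\rangle\big)\Big|\le\varepsilon. \tag{4}$$

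### 3.3 SPLITTING THE LOG-LIKELIHOOD

Along with each action, the policy names an *anchor* $j_t\in[K]$, around which the next likelihood term is expanded. The accumulated error of the anchors at a parameter $\theta$ is

$$E_t(\theta):=\sum_{i<t}\langle x_i,\theta-\theta_{j_i}\rangle^2. \tag{5}$$

Given a threshold $R$, an anchor $j$ is *legal* at time $t$ if $E_t(\theta_j)\le R$. If no index satisfies this, every anchor is legal.

For a small $\delta>0$, define

$$\Lambda_t:=\sum_{i<t}x_ix_i^\top,\qquad M_t:=(I+\delta^2\Lambda_{t+1})^{-1},\qquad p_t:=1+\langle x_t,\theta_{j_t}\rangle, \tag{6}$$

$$u_t(\theta):=\frac{\langle x_t,\theta-\theta_{j_t}\rangle}{p_t},\qquad v_t(\theta):=\frac{\langle M_tx_t,\theta-\theta_{j_t}\rangle}{p_t}. \tag{7}$$

The $t$-th term in equation 4 equals $\log p_t+u_t-u_t^2/2+h(u_t)$, where $h(u):=\log(1+u)-u+u^2/2$. We keep the quadratic part unchanged. In the remainder, we replace $h$ by a polynomial $g$ and $u_t$ by $v_t$:

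$$Q:=\sum_{t<T}\Big(\log p_t+u_t-\frac{u_t^2}2\Big),\qquad Z:=\sum_{t<T}g(v_t). \tag{8}$$

The matrix $M_t$ damps directions that have already been measured accurately. Plausible environments nearly agree in those directions, so the damping barely affects them. It nevertheless bounds $Z$ on the *whole* parameter cube, where the undamped remainder can grow linearly in $T$.

For a polynomial in $\theta$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients.

**Proposition 1 (Quadratic Plus Bounded Correction).** *One can compute rational numbers $R=\Theta(\log^2(n/\varepsilon))$ and $\delta=\Theta(\varepsilon/R^2)$, positive integers $D=\Theta(\log(R/\varepsilon))$ and $B=e^{O(D)}$, and a rational polynomial $g$ of degree at most $D+2$, with the following properties.*

*(i) Along every trajectory, $\sum_{t<T}\|g(v_t)\|_1\le B$.*

*(ii) If the anchors are legal and $E_T(\theta_k)\le R$, then $|L_k-Q(\theta_k)-Z(\theta_k)|\le2\varepsilon$.*

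*(iii) There is a rule that chooses legal anchors from past transitions such that $\mathbb P_k^\pi\big(E_T(\theta_k)>R\big)\le\varepsilon$ for every $\pi$ and $k$.*

The rule in (iii) uses the entire history, but we never need to implement it. Part (ii) holds for all legal anchors, so the planner may choose them freely.

### 3.4 BLIMP: BAND-LIMITED MINIMAX PLANNING

BLIMP stores $Q$ in counters and $Z$ in a register of angles.

**Counters.** A *node* $q$ records $t$, $s_t$, the quadratic $E_t$, and the running sums for $Q$ and $G$. The coefficients of $E_t$ are multiples of $\Gamma^{-4}$ and are stored exactly. They determine $\Lambda_t$. The increments of $Q$ and $G$ are rounded coefficientwise to multiples of $1/\Gamma$, downward for $G$. The final values $\bar Q$ and $\bar G\in[0,1]$ thus satisfy $|\bar Q-Q|\le\varepsilon$ on $[-1,1]^d$ and $|\bar G-G|\le\varepsilon$.

All coefficients are $O(T)$, so the number of reachable nodes is $O(|\mathcal S|)\,(T/\varepsilon)^{O(d^2)}$. A *decision* $b=(a,j)$ consists of an action and a legal anchor. The triple $(q,b,s')$ determines the next node and the polynomial $g(v_t)$.

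**Register.** Identify polynomials of degree at most $D+2$ with vectors in $\mathbb R^m$, where $m=O(D^d)$. Then $Z(\theta_k)=\langle\phi_k,Z\rangle$, where $\phi_k\in[-1,1]^m$ lists the monomials at $\theta_k$. For each triple $(q,b,s')$, choose $\alpha(q,b,s')\in\mathbb R^m$ with

$$\|B\,\alpha(q,b,s')-g(v_t)\|_\infty\le\varepsilon/(Tm). \tag{9}$$

We take each entry to be twice the arctangent of a rational number, so that its sine and cosine are rational.

The register $y_t\in(-\pi,\pi]^m$ advances by $\alpha$ modulo $2\pi$. It starts at a random point $y_0=\xi$ with density

$$\chi(y)\propto\prod_{i=1}^m(2+\cos y_i)^N. \tag{10}$$

Densities and integrals refer to the uniform probability measure on the torus, and $N=e^{O(D)}$ is fixed in Appendix C.

A *controller* selects decisions using $\xi$ and the past. It can update the counters and the register from observed transitions, so every controller is a shared policy. Its estimated payoff for environment $k$ is

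$$U_k(q_T,y_T):=\bar G\cdot\mathbf 1\{E_T(\theta_k)\le R\}\cdot\exp\big(\bar Q(\theta_k)+B\langle\phi_k,y_T\rangle\big). \tag{11}$$

**Linear program.** Let $\mathcal F$ be the cone of nonnegative combinations of the functions

$$\prod_{i=1}^m\prod_{l=0}^3\big(1+\cos(y_i-l\pi/2)\big)^{N_{il}},\qquad N_{il}\in\mathbb Z_{\ge0},\quad \sum_{l=0}^3N_{il}=N\ \text{ for each } i. \tag{12}$$

There is one unknown $f_{q,b}\in\mathcal F$ for each nonterminal node and decision. For an initial node with state $s$, set $F_q:=\rho_0(s)\chi$. For any other node, set

$$F_{q'}(y):=\sum_{(q,b,s')\to q'}P_1(s'\mid s,a)\,f_{q,b}\big(y-\alpha(q,b,s')\big), \tag{13}$$

where $s$ is the state of $q$ and $a$ is the action of $b$. BLIMP solves

$$\max_f\ \min_k\ \hat J_k(f)\quad\text{s.t.}\quad\sum_bf_{q,b}=F_q\ \text{ for all nonterminal } q, \tag{14}$$

where $\hat J_k(f):=\sum_{q\text{ terminal}}\int U_k(q,y)F_q(y)\,dy$. It outputs the controller that takes decision $b$ at $(q,y)$ with probability $f_{q,b}(y)/F_q(y)$, and an arbitrary decision where $F_q(y)=0$. This controller has a finite rational description, although its register is real-valued.

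**Proposition 2 (Exactness of the Linear Program).** *The controller obtained from any feasible $f$ satisfies $\mathbb E_1[U_k]=\hat J_k(f)$ for all $k$. Conversely, for every controller that ignores $\xi$ and the register, there is a feasible $f$ with $\hat J_k(f)=\mathbb E_1[U_k]$ for all $k$.*

## 4 THEORETICAL ANALYSIS OF BLIMP

Section 4.1 gives the upper bounds and Section 4.2 the lower bound. The proofs are in the appendix.

### 4.1 GLOBAL OPTIMALITY

**Theorem 1 (Global Optimality in Polynomial Time).** *Under Assumptions 1 and 2, BLIMP with a suitably rescaled accuracy parameter computes a shared policy $\hat\pi$ with*

$$\min_kJ_k(\hat\pi)\ge\mathrm{OPT}-\varepsilon$$

*in deterministic time*

$$\exp\big(O(\log^{d+1}(1/\varepsilon))\big)\cdot n^{O(d^2)}.$$

*The same holds for the Bayesian objective $\sum_k\lambda_kJ_k(\pi)$ with any given prior $\lambda$, and for the regret objective $\min_k\big(J_k(\pi)-\max_{\pi'}J_k(\pi')\big)$.*

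The running time is polynomial for every fixed $\varepsilon$, and it stays polynomial down to $\varepsilon=\exp(-(\log n)^{1/(d+1)})$.

Because the dependence on $K$ is polynomial, the theorem also handles a continuum of environments. Two kernels within total variation $\varepsilon/T$ at every state–action pair give returns within $\varepsilon$ under every policy. A box of parameters can therefore be replaced by a grid of $O(T/\varepsilon)^d$ points, and the resulting policy is near-optimal against the whole box.

Assumption 2 excludes transitions that are possible in some environments and impossible in others. It can be removed at a quasi-polynomial cost.

**Theorem 2 (Arbitrary Ratios).** *Under Assumption 1 alone, an $\varepsilon$-optimal shared policy for each objective in Theorem 1 can be computed in time $\exp\big(O(\log^{d+2}(n/\varepsilon))\big)$.*

### 4.2 ACCURACY–COMPLEXITY TRADE-OFF

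The quantity $\log^{d+1}(1/\varepsilon)$ is the order of the metric entropy of bounded analytic functions of $d$ variables (Kolmogorov & Tikhomirov, 1959). It might seem to be an artifact of representing the likelihood explicitly. The next result shows that no algorithm avoids it, assuming the Exponential Time Hypothesis (ETH) that 3-SAT requires time exponential in the number of variables.

**Theorem 3 (Optimality of the Exponent).** *Assume ETH. Fix any $d\ge1$ and let $C=2$. No deterministic algorithm approximates $\mathrm{OPT}$ within $\varepsilon$, on all instances satisfying Assumptions 1 and 2, in time*

$$\exp\left(o\left(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{d+1}\right)\right)\cdot\mathrm{poly}(n).$$

Under ETH, the optimal dependence on accuracy is therefore $\exp\big(\log^{d+1+o(1)}(1/\varepsilon)\big)$. Each additional parameter raises the exponent by exactly one. A single parameter already rules out a running time polynomial in both $n$ and $1/\varepsilon$.

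## 5 FEDERATED IMPLEMENTATION OF BLIMP

Suppose now that the kernels are unknown and that each agent can sample its own kernel at any state–action pair. The server knows $C$ and rational parameters $\vartheta_1,\dots,\vartheta_K\in\mathbb Q^d$ on which the kernels depend affinely. The deployed policy still does not observe them.

Let $\Pi$ be the orthogonal projector of $\mathbb R^K$ onto the vectors that are affine functions of $\vartheta_k$, and let $\kappa:=1/\max_k\Pi_{kk}$.

**Corollary 1 (One Round with Linear Speedup).** *Under Assumptions 1 and 2, let each agent send the server its counts from*

$$O\left(1+\frac{T^2\big(|\mathcal S|+\log(K|\mathcal A|/\zeta)\big)}{\kappa\,\varepsilon^2}\right)$$

*samples per state–action pair. With probability at least $1-\zeta$, the server finds $\hat\pi$ with $\min_kJ_k(\hat\pi)\ge\mathrm{OPT}-\varepsilon$, within the time bound of Theorem 1.*

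For one evenly spaced parameter, which is the design used in the AMPO experiments, $\Pi_{kk}\le4/K$ and so $\kappa\ge K/4$. This holds even if the least favorable prior sits on a single environment. In this model, the worst-case objective does not force the loss of parallelism that arises from reweighting gradients.

## 6 CONCLUSION

When environments differ through a fixed number of parameters, the global worst-case optimum can be approximated in time polynomial in their number and in the horizon. The cost of accuracy is determined up to lower-order factors in the exponent. These are complexity results for tabular models, and BLIMP is not meant to be run at the scale of continuous-control benchmarks. We leave open whether polynomial time is possible without Assumption 2, and whether the exponent $O(d^2)$ can be reduced.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system and has not been independently refereed.

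## A PROOF OF PROPOSITION 1

We first prove two lemmas and then the three claims.

### A.1 TWO LEMMAS

**Lemma 1.** *Let $x_0,\dots,x_{T-1}\in\mathbb R^d$ have Euclidean norm at most $X$, and let $\delta\in(0,1]$. Define $M_t$ by equation 6 and put $w_t:=\delta^2x_t^\top M_tx_t$. Then*

$$\sum_tw_t\le d\log(1+TX^2),\qquad\sum_t\|M_tx_t\|^2\le d/\delta^2.$$

*Proof.* Put $M_{-1}=I$. The matrix $M_{t-1}^{-1}=M_t^{-1}-\delta^2x_tx_t^\top$ is positive definite, so $w_t<1$. The rank-one update formulas give

$$\frac{\det M_t}{\det M_{t-1}}=1-w_t\le e^{-w_t},\qquad M_{t-1}-M_t=\frac{\delta^2M_tx_tx_t^\top M_t}{1-w_t}.$$

For the first claim, multiply the determinant ratios and use $\det M_{T-1}^{-1}\le(1+TX^2)^d$. For the second, take traces and sum over $t$. ■

For the next lemma, we only assume that the kernels have a common support. Let $\beta:=\log(K/\varepsilon)$ and define the decreasing sets

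$$\mathcal C_t:=\Big\{k:\ \prod_{i<t'}\frac{P_k(z_i)+P_j(z_i)}{2P_k(z_i)}\le e^\beta\ \text{ for all } j\in[K],\ t'\le t\Big\}.$$

**Lemma 2.** *For every policy and every $k$, $\mathbb P_k(k\notin\mathcal C_T)\le\varepsilon$. For all $j,k\in\mathcal C_t$,*

$$\sum_{i<t}\Delta_i^2\le2\beta,\qquad\Delta_i:=\frac{P_k(z_i)-P_j(z_i)}{P_k(z_i)+P_j(z_i)}.$$

*Proof.* Under $\mathbb P_k$, each of the $K$ products is a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $e^\beta$ with probability at most $\varepsilon/K$. A union bound gives the first claim.

For the second, multiply the inequalities for $(k,j)$ and $(j,k)$. This gives $\prod_{i<t}(1-\Delta_i^2)^{-1}\le e^{2\beta}$, and $(1-\Delta^2)^{-1}\ge e^{\Delta^2}$. ■

### A.2 CHOICE OF ANCHORS

Choose $j_t\in\mathcal C_t$ whenever this set is nonempty, and any legal anchor otherwise.

Let $k\in\mathcal C_t$ and $i<t$. Both $k$ and $j_i$ belong to $\mathcal C_i$. Put $e:=\theta_k-\theta_{j_i}$, and let $\Delta_{i'}$ refer to the pair $(k,j_i)$. By equation 3 and Assumption 2,

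$$|\langle x_{i'},e\rangle|\le2C|\Delta_{i'}|+O(1/\Gamma).$$

Lemma 2 therefore gives $e^\top\Lambda_ie=O(\beta)$. Since $\|e\|$ and $\|x_i\|$ are $O(1)$, we also have $e^\top(I+\Lambda_{i+1})e=O(\beta)$. By Cauchy–Schwarz and Lemma 1 with $\delta=1$,

$$E_t(\theta_k)\le O(\beta)\sum_{i<t}x_i^\top(I+\Lambda_{i+1})^{-1}x_i=O(\beta\log n).$$

Take $R=\Theta(\log^2(n/\varepsilon))$ to be at least this bound and at least 1. Then every $k\in\mathcal C_t$ has $E_t(\theta_k)\le R$. Hence the chosen anchors are legal, and claim (iii) follows from Lemma 2.

### A.3 ACCURACY OF THE SPLITTING

Let $W:=8C^2$. Since $h'(u)=u^2/(1+u)$, we have $h(u)=u^3\int_0^1s^2(1+su)^{-1}ds$. Define

$$g(u):=\frac{u^3}W\int_0^1s^2\sum_{i<D}\Big(1-\frac{1+su}W\Big)^i ds. \tag{15}$$

Summing the geometric series shows that

$$|h(u)-g(u)|\le W^2u^2(1-W^{-2})^D\qquad\text{whenever }1+u\in[1/W,W]. \tag{16}$$

Now take arbitrary legal anchors and suppose that $E_T(\theta_k)\le R$. Since $E_t(\theta_k)$ is nondecreasing in $t$, it is always at most $R$. Legality then forces $E_t(\theta_{j_t})\le R$ for every $t$. With $e_t:=\theta_k-\theta_{j_t}$, the triangle inequality gives

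$$\sqrt{e_t^\top\Lambda_te_t}\le\sqrt{E_t(\theta_k)}+\sqrt{E_t(\theta_{j_t})}\le2\sqrt R.$$

Thus $e_t^\top\Lambda_{t+1}e_t=O(R)$.

For the rest of this subsection, evaluate $u_t$ and $v_t$ at $\theta_k$. We have $I-M_t=\delta^2M_t\Lambda_{t+1}$ and $\delta^2M_t\Lambda_{t+1}M_t\preceq M_t$. By Cauchy–Schwarz,

$$p_t^2(u_t-v_t)^2=\big(\delta^2x_t^\top M_t\Lambda_{t+1}e_t\big)^2\le w_t\,e_t^\top\Lambda_{t+1}e_t=O(w_tR). \tag{17}$$

Here $w_t=O(\delta^2)$, and $\sum_tw_t=O(\log n)=O(\sqrt R)$ by Lemma 1. Moreover, $\sum_tu_t^2\le4C^2E_T(\theta_k)=O(R)$. Consequently,

$$\max_t|u_t-v_t|=O(\delta\sqrt R),\qquad\sum_t(u_t^2+v_t^2)=O(R^{3/2}). \tag{18}$$

By equation 4, $1+u_t\in[2/W,W/2]$. Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon/R^2$. Then $1+v_t\in[1/W,W]$, and the mean value theorem yields

$$\sum_t|h(u_t)-h(v_t)|\le W\max_t|u_t-v_t|\sum_t(u_t^2+v_t^2)=O(\delta R^2)\le\varepsilon/2.$$

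By equations 16 and 18, a sufficiently large $D=\Theta(\log(R/\varepsilon))$ gives $\sum_t|h(v_t)-g(v_t)|\le\varepsilon/2$. Together with equation 4, this proves claim (ii).

### A.4 TOTAL VARIATION OF THE CORRECTION

On every trajectory, $\|v_t\|_1=O(\|M_tx_t\|)=O(1)$. The coefficient norm is submultiplicative, so equation 15 gives

$$\|g(v_t)\|_1\le D\,\|v_t\|_1^3\,(1+\|v_t\|_1)^D\le e^{O(D)}\|M_tx_t\|^2.$$

By Lemma 1, the sum over $t$ is at most $e^{O(D)}d/\delta^2$. Since $1/\delta=e^{O(D)}$, this proves claim (i). ■

## B PROOF OF PROPOSITION 2

Let $f$ be feasible, and run its controller in environment 1. We claim that $y_t$ has density $F_q$ on the event $q_t=q$. This holds at $t=0$ by definition. If it holds at time $t$, then $y_t$ has density $f_{q,b}$ on the event $(q_t,b_t)=(q,b)$. Given this event, the next state is independent of $y_t$, and the register is translated by $\alpha(q,b,s')$. Equation 13 therefore gives the claim at time $t+1$. At time $T$, it yields $\mathbb E_1[U_k]=\hat J_k(f)$.

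Conversely, take a controller that ignores $\xi$ and the register. Let $f_{q,b}$ be the density of $y_t$ on the event $(q_t,b_t)=(q,b)$. These densities satisfy the constraints in equation 14 and give $\hat J_k(f)=\mathbb E_1[U_k]$. It remains to show that they belong to $\mathcal F$.

The sequence of states and decisions is independent of $\xi$. Hence $f_{q,b}$ is a finite nonnegative combination of translates of $\chi$. For all real $y$ and $\alpha$,

$$2+\cos(y-\alpha)=\frac12\sum_{l=0}^3\big(1+\cos(\alpha-l\pi/2)\big)\big(1+\cos(y-l\pi/2)\big).$$

Raising this identity to the power $N$ and multiplying over coordinates shows that every translate of $\chi$ lies in $\mathcal F$. ■

## C PROOF OF THEOREM 1

### C.1 CHOICE OF THE BANDWIDTH

Let $\eta:=\varepsilon/(Bm)$ and $\mathcal E:=\{\|\xi\|_\infty\le\eta\}$. For one coordinate of $\xi$, compare the mass outside $[-\eta,\eta]$ with the mass inside $[-\eta/2,\eta/2]$. Since $\cos(\eta/2)-\cos\eta\ge\eta^2/4$, a union bound gives

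$$\mathbb P(\mathcal E^c)\le\frac{2\pi m}\eta\left(\frac{2+\cos\eta}{2+\cos(\eta/2)}\right)^N\le\frac{2\pi m}\eta e^{-N\eta^2/12}.$$

Choose $N=(Bm/\varepsilon)^{O(1)}=e^{O(D)}$ so that $\mathbb P(\mathcal E^c)\le\varepsilon e^{-6Bm}$.

### C.2 CORRECTNESS

Fix any controller, and let $\mathcal G_k:=\{E_T(\theta_k)\le R\}$.

On $\mathcal E$, Proposition 1(i) and equation 9 bound every coordinate of $\xi+\sum_t\alpha(q_t,b_t,s_{t+1})$ in absolute value by $1+2\eta<\pi$. This vector therefore equals $y_T$, and

$$|B\langle\phi_k,y_T\rangle-Z(\theta_k)|\le Bm\eta+\varepsilon=2\varepsilon.$$

By Proposition 1(ii), the exponent in equation 11 is within $5\varepsilon$ of $L_k$ on $\mathcal E\cap\mathcal G_k$. Equation 2 now gives

$$e^{-5\varepsilon}\,\mathbb E_k[\bar G\,\mathbf 1_{\mathcal E\cap\mathcal G_k}]\le\mathbb E_1[U_k\mathbf 1_{\mathcal E}]\le e^{5\varepsilon}\,\mathbb E_k[\bar G\,\mathbf 1_{\mathcal E\cap\mathcal G_k}].$$

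For arbitrary $\xi$, the same exponent is at most $L_k+3\varepsilon+B+\pi Bm\le L_k+6Bm$ on $\mathcal G_k$. Since $\mathbb E_1[e^{L_k}\mid\xi]=1$,

$$\mathbb E_1[U_k\mathbf 1_{\mathcal E^c}]\le e^{6Bm}\,\mathbb P(\mathcal E^c)\le\varepsilon.$$

Combining these bounds, the returns $J_k$ of every controller satisfy

$$J_k-\mathbb P_k(\mathcal G_k^c)-O(\varepsilon)\le\mathbb E_1[U_k]\le J_k+O(\varepsilon). \tag{19}$$

Equip any shared policy $\pi$ with the anchors of Proposition 1(iii). The resulting controller ignores $\xi$ and the register. By Proposition 2 and equation 19, some feasible $f$ has $\hat J_k(f)\ge J_k(\pi)-O(\varepsilon)$ for all $k$ simultaneously. In the other direction, the controller of any feasible $f$ has $J_k\ge\hat J_k(f)-O(\varepsilon)$ for all $k$.

Each of the three objectives is monotone and 1-Lipschitz in the return vector under the maximum norm, and each can be maximized by linear programming. The offsets in the regret objective are computed by ordinary dynamic programming. Maximizing the objective over the vectors $(\hat J_k(f))_k$ therefore gives an $O(\varepsilon)$-optimal policy. Rescaling $\varepsilon$ by a constant proves the guarantee.

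### C.3 RUNNING TIME

Finding the spanner takes time $K^d\,\mathrm{poly}(n)$. Each $f_{q,b}$ is described by at most $(N+1)^{3m}$ nonnegative variables. Each flow constraint equates trigonometric polynomials of degree at most $N$ in each coordinate, so it consists of $(2N+1)^m$ linear equations. The sines and cosines of the shifts are rational, so these equations have rational coefficients of bit length $\mathrm{poly}(n,N,m)$.

Normalize the generators in equation 12 to have integral one. The variables in each time layer then sum to one, and $\hat J_k$ is linear in those of the last layer. It thus suffices to compute each objective coefficient within additive error $\varepsilon$. Such a coefficient has magnitude at most $e^{O(T+Bm)}$. It is a weighted sum, over next states, of products of one-dimensional integrals of an exponential times a trigonometric polynomial. These integrals have closed forms and can be evaluated to the required precision in time $\mathrm{poly}(n,N,B,m)$.

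The linear program can therefore be built and solved in time

$$(n/\varepsilon)^{O(d^2)}\,N^{O(m)}=(n/\varepsilon)^{O(d^2)}\exp\big(O(D^{d+1})\big).$$

Finally, $D=O(\log(1/\varepsilon)+\log\log n)$, so

$$\exp\big(O(D^{d+1})\big)\le\exp\big(O(\log^{d+1}(1/\varepsilon))\big)\cdot\exp\big(O((\log\log n)^{d+1})\big).$$

The last factor is $O(n)$, and $(1/\varepsilon)^{O(d^2)}$ is absorbed by the first. ■

## D PROOF OF THEOREM 2

In this appendix, constants depend only on $d$.

Mix each kernel with the uniform distribution on $\mathcal S$, with weight $\varepsilon/T$. This preserves Assumption 1 and changes every return by at most $\varepsilon$. Assumption 2 now holds with $C=|\mathcal S|T/\varepsilon$. We use the coordinates of equation 3 without rounding.

**A polynomial lower bound on the logarithm.** For a sufficiently large $D=\Theta(\log(n/\varepsilon))$, let

$$\psi(u):=\sum_{i=1}^D\frac{(-1)^{i+1}u^i}i-\Big(\frac{3u}2\Big)^{2D}.$$

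We claim that

$$\psi(u)\le\log(1+u)+\frac\varepsilon T\ \text{ for } u\ge\frac1C-1,\qquad\psi(u)\ge\log(1+u)-\frac\varepsilon T\ \text{ for }|u|\le\frac12. \tag{20}$$

For $|u|\le3/4$, the Taylor error is at most $4(3/4)^D$. For $|u|\le1/2$, the subtracted term is at most $(3/4)^{2D}$. For $|u|>3/4$, the subtracted term is at least $(9/8)^{2D}\max(1,|u|)^D$. This exceeds $D\max(1,|u|)^D+\log C$, so $\psi(u)\le-\log C\le\log(1+u)$. These cases prove equation 20.

**A finite MDP.** A node records $t$, $s_t$, the rounded return, a polynomial $H(\theta)$, and a list of at most $R'=\Theta(\log^2(n/\varepsilon))$ transitions. After observing a transition $z$, the controller may append it to the list if there is room. Otherwise it selects $j\in[K]$ and adds to $H$ the polynomial

$$\log\frac{P_j(z)}{P_1(z)}+\psi\left(\frac{\langle x_z,\theta-\theta_j\rangle}{1+\langle x_z,\theta_j\rangle}\right).$$

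The coefficients are rounded to a grid, with total error at most $\varepsilon/T$.

The polynomial $H$ has $O(D^d)$ coefficients of $O(D\log C)$ bits each. The list takes $O(\log^3(n/\varepsilon))$ bits. Hence there are $\exp(O(\log^{d+2}(n/\varepsilon)))$ nodes.

At a terminal node, define

$$\hat L_k:=H(\theta_k)+\sum_{z\text{ in the list}}\log\frac{P_k(z)}{P_1(z)}.$$

The argument of $\psi$ at $\theta_k$ equals $P_k(z)/P_j(z)-1$. By equation 20, every controller has $\hat L_k\le L_k+2\varepsilon$ on every trajectory.

**The list is long enough.** Equip an arbitrary shared policy with the following rule. If $\mathcal C_t$ is empty, use any $j$. Otherwise, let $j_t$ maximize $P_j(z_t)$ over $\mathcal C_t$. Append $z_t$ if some $k\in\mathcal C_t$ has $P_k(z_t)<P_{j_t}(z_t)/2$, and use $j_t$ if there is no such $k$.

Put $x_i':=x_i/(1+\langle x_i,\theta_{j_i}\rangle)$, which has norm $O(C^2)$. Define $\Lambda_t'$ from these vectors as in equation 6. For $k,k'\in\mathcal C_t$ and $i\le t$, the maximality of $j_i$ gives

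$$|\langle x_i',\theta_k-\theta_{k'}\rangle|=\frac{|P_k(z_i)-P_{k'}(z_i)|}{P_{j_i}(z_i)}\le2|\Delta_i|,$$

where $\Delta_i$ refers to the pair $(k,k')$. By Lemma 2 and $|\Delta_t|\le1$, the vector $e:=\theta_k-\theta_{k'}$ satisfies $e^\top(I+\Lambda'_{t+1})e=O(\beta)$. Whenever $z_t$ is appended, Cauchy–Schwarz with $k'=j_t$ thus gives

$$\tfrac14\le O(\beta)\,x_t'^\top(I+\Lambda_{t+1}')^{-1}x_t'.$$

By Lemma 1, this happens at most $O(\beta\log(TC))\le R'$ times. So the list never overflows, and equation 20 gives $\hat L_k\ge L_k-2\varepsilon$ for all $k\in\mathcal C_T$.

**Conclusion.** By equation 2, every controller satisfies $\mathbb E_1[\bar Ge^{\hat L_k}]\le J_k+O(\varepsilon)$. By Lemma 2, every shared policy equipped with the rule above satisfies $\mathbb E_1[\bar Ge^{\hat L_k}]\ge J_k-O(\varepsilon)$. These expectations are linear in the occupancy measure of the finite MDP. Its ordinary occupancy linear program therefore gives an $O(\varepsilon)$-optimal policy in the stated time. ■

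## E PROOF OF THEOREM 3

Notation is local to this appendix, and constants depend only on $d$.

Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001). The standard linear-size reduction (Schaefer, 1978) gives the same bound for 1-in-3-SAT, in which every clause must contain exactly one true literal.

### E.1 ENCODING THE FORMULA

Take a 1-in-3-SAT instance with $m$ clauses and $V\le3m$ variables, where $m$ is large. Let $\ell:=\lceil m^{1/(d+1)}\rceil$. The environments are indexed by $\Theta:=\{0,\dots,\ell\}^d$, so $K=(\ell+1)^d$.

Distribute the clauses over the nonzero points of $\Theta$, with at most $\ell$ per point, numbered from zero. For an assignment $\sigma$, define

$$G_\sigma(\theta):=\sum_{i}4^i\big(\text{number of true literals in clause } i \text{ of }\theta\ -1\big).$$

The digits lie in $\{-1,0,1,2\}$, so this integer vanishes only if every digit does. Hence $G_\sigma(0)=0$ always, and $G_\sigma\equiv0$ exactly when $\sigma$ is a solution. We can write $G_\sigma=\sum_{j\le V}F_{j,\sigma_j}$, where all these functions are integer-valued and bounded by $4^\ell$ in absolute value.

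The next lemma realizes such functions using only affine probabilities.

**Lemma 3.** *Let $J:=2d\ell$ and $h:=\ell^{-c}$, where $c$ is any sufficiently large integer constant. Let $p_1,\dots,p_M$ be the $M=(J+1)K$ functions $1-lh\langle v,\theta\rangle$ with $v\in\Theta$ and $0\le l\le J$. Given $F:\Theta\to\mathbb Z$ with $|F|\le4^\ell$, one can compute in time $\mathrm{poly}(\ell)$ rational numbers $c_r$ such that*

$$\sum_r|c_r|\le\ell^{O(\ell)},\qquad\max_{\theta\in\Theta}\Big|\sum_r\frac{c_r}{p_r(\theta)}-F(\theta)\Big|\le2^{-\ell}.$$

*Proof.* Lagrange interpolation writes $F$ as a combination of the monomials $\theta^\alpha$, $\alpha\in\Theta$, with absolute coefficients summing to $\ell^{O(\ell)}$. The polarization identity

$$|\alpha|!\,\theta^\alpha=\sum_{0\le v\le\alpha}(-1)^{|\alpha-v|}\binom\alpha v\langle v,\theta\rangle^{|\alpha|}$$

rewrites it as a combination of the powers $\langle v,\theta\rangle^i$, with $v\in\Theta$ and $i\le J/2$. The absolute coefficients again sum to $\ell^{O(\ell)}$.

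Let $e_{il}$ be the coefficient of degree $i$ in the $l$-th Lagrange basis polynomial for the nodes $0,\dots,J$. Then $|e_{il}|\le(J+1)!$, and $\sum_le_{il}\,l^{i'}=\mathbf 1\{i'=i\}$ for $0\le i'\le J$. For $u=\langle v,\theta\rangle\in[0,d\ell^2]$, the geometric series gives

$$h^{-i}\sum_l\frac{e_{il}}{1-lhu}=u^i+h^{-i}\sum_l\frac{e_{il}\,(lhu)^{J+1}}{1-lhu}.$$

Replace each power $u^i$ by the left-hand side. The total error is at most $\ell^{O(\ell)}h^{J/2}$, with an implied constant that does not depend on $c$. For large $c$, this is at most $2^{-\ell}$. Once $c$ is fixed, the resulting coefficients have total size $\ell^{O(\ell)}$. ■

### E.2 THE ENVIRONMENTS

Let $\varrho:=1/(4V(M+1))$. Fix $c$ large enough for Lemma 3 and so that $1-p_r\le\varrho/10$ on $\Theta$. Then let $\tau:=\ell^{-c'\ell}$ for a sufficiently large integer constant $c'$.

The first transition selects one of three branches uniformly. Each branch ends in success or failure.

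**Main branch.** For $j=1,\dots,V$, the policy chooses a bit $b$ and enters a block of $M+1$ steps. At each step it either continues or exits to success. Reaching the end of the last block is a failure.

The continuation probabilities in the block are $(1-\varrho)(p_r(\theta)+\tau c_r)$ for $r=1,\dots,M$, followed by $(1-\varrho)\nu_{j,b}$. Here $(c_r)$ comes from Lemma 3 applied to $F_{j,b}$, and the constant $\nu_{j,b}$ is chosen below.

Let $W(\theta)$ be the failure probability of this branch when $\tau=0$ and every $\nu_{j,b}=1$. Each step then continues with probability at least $1-2\varrho$, so $W(\theta)\in[1/2,1]$. Let $\bar W$ be the average of $W$ over $\Theta$, and let $\omega$ be the distribution on $\Theta$ proportional to $W$. Then $\omega(\theta)\ge1/(2K)$.

Block $(j,b)$ multiplies the failure probability by $e^{y_{j,b}(\theta)}$, where

$$y_{j,b}(\theta):=\log\nu_{j,b}+\sum_r\log\Big(1+\frac{\tau c_r}{p_r(\theta)}\Big).$$

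For large $c'$, the second-order terms total at most $\tau^2\ell^{O(\ell)}\le\tau2^{-\ell}$. Lemma 3 thus gives

$$\big|y_{j,b}-\log\nu_{j,b}-\tau F_{j,b}\big|\le\tau2^{1-\ell}. \tag{21}$$

Choose a rational $\nu_{j,b}$ of polynomial bit length with $|\mathbb E_\omega y_{j,b}|\le\tau^3$. It satisfies $|\log\nu_{j,b}|\le2\tau4^\ell$.

All probabilities are then valid. Those exit probabilities that depend on $\theta$ lie in $[0.9\varrho,1.2\varrho]$, so all ratios between environments are at most 2.

**Mirror branch.** This is the chain with $\tau=0$ and every $\nu_{j,b}=1$, with success and failure exchanged. It fails with probability $1-W(\theta)$.

**Balancing branch.** The policy chooses $\theta^*\in\Theta$. For each $i\le d$ and each $l\in\{0,\dots,\ell\}\setminus\{\theta_i^*\}$, an independent sign is drawn with mean

$$\frac{\theta_i-l}{3\ell\,(\theta_i^*-l)}\in[-1/3,1/3].$$

The state keeps the running product of the signs, and a final product of $+1$ is a failure. The failure probability is $\frac12\big(1+\tau_0\mathbf 1\{\theta=\theta^*\}\big)$, where $\tau_0:=(3\ell)^{-d\ell}$. All ratios are again at most 2.

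Pad the branches to a common length $T=\mathrm{poly}(\ell)$. Take $\gamma=1$ and pay reward 1 in the final step upon success. The return is then the success probability divided by $T$. The kernels are affine in $\theta$, Assumption 2 holds with $C=2$, and the instance is built in time $\mathrm{poly}(\ell)$.

### E.3 THE VALUE

While it remains in the main branch, the policy observes nothing except that it has not exited. A shared policy therefore amounts to a distribution over assignments $\sigma$ and a distribution $\mu$ over $\theta^*$, neither of which depends on $\theta$.

Let $Y_\sigma:=\sum_jy_{j,\sigma_j}$. Three times the failure probability in environment $\theta$ equals

$$\frac32+W(\theta)\,\mathbb E_\sigma\big[e^{Y_\sigma(\theta)}-1\big]+\frac{\tau_0}2\mu(\theta). \tag{22}$$

Its maximum over $\theta$ is at least its average, which is at least

$$\frac32+\frac{\tau_0}{2K}+\bar W\min_\sigma\big(\mathbb E_\omega e^{Y_\sigma}-1\big). \tag{23}$$

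This bound is attained. By equation 21, $Y_\sigma$ equals $\tau G_\sigma$ plus a constant, up to an error of $\tau V2^{1-\ell}$. Since $|\mathbb E_\omega Y_\sigma|\le V\tau^3$, it follows that $|Y_\sigma|\le3\tau4^\ell$. For large $c'$, this is $o(\tau_0/K)$. Given a minimizing $\sigma$, a small perturbation of the uniform $\mu$ therefore makes equation 22 constant in $\theta$. Thus equation 23 is exactly three times the optimal worst-case failure probability.

A Taylor expansion gives

$$\mathbb E_\omega e^{Y_\sigma}-1=\tfrac12\mathrm{Var}_\omega(Y_\sigma)+O(\tau^364^\ell)=\tfrac12\mathrm{Var}_\omega(Y_\sigma)+o(\tau^2/K).$$

If $\sigma$ is a solution, the variance is at most $(\tau V2^{1-\ell})^2=o(\tau^2/K)$. Otherwise, some $\theta$ has $|Y_\sigma(\theta)-Y_\sigma(0)|\ge\tau/2$. Both points have $\omega$-mass at least $1/(2K)$, so the variance is at least $\tau^2/(16K)$.

Satisfiable and unsatisfiable formulas thus place $\mathrm{OPT}$ on opposite sides of a computable threshold, with margin $\Omega(\tau^2/(KT))$. Accuracy $\varepsilon:=\tau^3$ distinguishes the two cases. For this choice, $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ has order $\ell$. An algorithm with the running time in Theorem 3 would therefore decide the formula in time $\exp(o(\ell^{d+1}))=2^{o(m)}$, contradicting ETH. ■

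## F PROOF OF COROLLARY 1

Let $\bar P_j$ be agent $j$'s empirical kernel from $N_0$ samples per state–action pair, and put $\hat P_k:=\sum_j\Pi_{kj}\bar P_j$. Since $\Pi$ fixes affine functions of the parameters, $\hat P_k$ is unbiased and has total mass one. Also, $\sum_j\Pi_{kj}^2=\Pi_{kk}\le1/\kappa$.

Let $\eta:=\varepsilon/(8T)$. For every $k,s,a$ and every $U\subseteq\mathcal S$, Hoeffding's inequality gives

$$\mathbb P\big(|\hat P_k(U\mid s,a)-P_k(U\mid s,a)|>\eta\big)\le2e^{-2N_0\kappa\eta^2}.$$

There are $K|\mathcal S||\mathcal A|2^{|\mathcal S|}$ such events. With the stated sample size, none of them occurs with probability at least $1-\zeta$. In that case, $\|\hat P_k(\cdot\mid s,a)-P_k(\cdot\mid s,a)\|_1\le2\eta$ everywhere.

The server solves a linear program for kernels $P_k'$ that are affine in $\vartheta_k$, satisfy Assumption 2, and lie within $\ell_1$-distance $2\eta$ of $\hat P_k$ at every pair. The true kernels show that this program is feasible. Any solution is within total variation $2\eta$ of the true kernels, so every policy's returns in the two models differ by at most $2\eta T=\varepsilon/4$. Applying Theorem 1 to $P_1',\dots,P_K'$ with accuracy $\varepsilon/2$ completes the proof. ■
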